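# The Optimal Rademacher Bound for DropConnect Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2013) bound the Rademacher complexity of a mask-averaged network with one DropConnect layer by a multiple of the complexity of its feature extractor. We determine the best multiple at every depth. For $L$ layers with keep probability $p$, rows of $\ell_1$ norm at most one and 1-Lipschitz activations, it equals

$$p^L\sqrt{L\,\ln\bigl(2+\ln(1/p)\bigr)}$$

up to universal constants. It does not involve the widths, the number of classes or the sample size. Under the entrywise hypotheses of Wan et al., we divide their bound by $\sqrt{kd}$, for $k$ classes and $d$ hidden units, and the result is within a factor of two of optimal. Under the norm constraints of Gao and Zhou (2016), we lower the factor $p^{L/2}$ for the averaged network to $p^L$, up to $\sqrt L$ and logarithms of $1/p$.

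## 1. Introduction

Dropout (Hinton et al., 2012) deletes random units of a neural network during training, and DropConnect (Wan et al., 2013) deletes random weights. In both cases the trained model is a mixture of masked networks. One would like to know how much smaller the capacity of this mixture is than that of the unmasked network.

Wan et al. give a bound that is proportional to the keep probability $p$ and applies to any feature extractor. It covers a single layer and grows polynomially with the dimensions of that layer. Later Rademacher bounds cover deep networks. In those that we know, however, a layer earns a full factor $p$ only at the price of a power of its width.

In this paper we show that every layer earns the full factor at no cost in width. A correction remains, which contains the square root of the depth and an iterated logarithm of $1/p$. We prove that both parts of it are necessary.

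## 2. Motivation

Consider a layer with $n$ inputs and $d$ outputs, followed by $k$ linear class scores. Suppose that the entries of the two weight matrices are bounded by $B_h$ and $B_s$. Theorem 1 of Wan et al. (2013) compares the averaged scores $\mathcal F$ with the features $\mathcal G$:

$$\hat R_\ell(\mathcal F)\le 2p\sqrt k\,n\,d^{3/2}B_sB_h\,\hat R_\ell(\mathcal G).\tag{1}$$

### 2.1. Bounds for Masked Networks

The derivation of Eqn. 1 fixes the mask before maximizing over the weights. Under a width-free constraint such as $\|w\|_1\le1$, this step loses the effect of the mask, because all the weight can be placed on a surviving connection. The derivation also estimates the Euclidean norm of the masked weights by $p\sqrt{nd}B_h$, although it can be near $\sqrt{pnd}B_h$. We do not use Eqn. 1.

For deep *relu* networks with Dropout and rows bounded in $\ell_q$, Zhai and Wang (2018) obtain a factor $2(pn)^{1-1/q}$ for each layer of width $n$. At $q=1$ the width disappears, and so does $p$. Lu et al. (2021) state a local bound in which a layer contributes $2p\sqrt n$ times a sum of singular values.

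Gao and Zhou (2016) state a width-free bound with factor $p^{L/2}$ for $L$ masked layers. They attach a sampled mask to each example, and by Jensen's inequality their complexity dominates that of the mixture. Mou et al. (2018) and Arora et al. (2021) study different classes, defined by the data-dependent penalty that Dropout induces.

### 2.2. Path Norms

A path through $L$ masked layers survives with probability $p^L$, so masking multiplies the expected path norm by $p^L$. For *relu* networks, capacity is controlled by the path norm (Neyshabur et al., 2015; Gonon et al., 2024), and the factor $p^L$ follows from this by homogeneity. Li et al. (2020) and Nakhleh and Nowak (2026) develop path norms for families of other activations.

An arbitrary Lipschitz activation can have a different shape at every scale, and a masked network can use its weights to select among these shapes. Our task is to measure the capacity that this selection adds, over an arbitrary feature class.

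Section 3 defines the model and Section 4 presents the bounds. All proofs are in the appendix.

## 3. Model Description

The model has four components.

1. **Feature Extractor:** $r^0=(g_1(x),\dots,g_n(x))$, where each $g_j$ is chosen from a class $\mathcal G$ of real functions. A first-layer bias is a constant feature.
2. **DropConnect Layers:** $r^m=a_m((M_m\star W_m)r^{m-1})$ for $m=1,\dots,L$, where $\star$ is the entrywise product. All mask entries are independent, and those of $M_m$ are Bernoulli$(p_m)$ with $0<p_m\le1$. Each $a_m$ is a fixed 1-Lipschitz function with $a_m(0)=0$, applied coordinatewise.
3. **Class Scores:** $o=W_{L+1}r^L\in\mathbb R^k$.
4. **Cross Entropy Loss:** $A_y(o)=-o_y+\ln\sum_c e^{o_c}$.

Unless we say otherwise, every row of $W_m$ has $\ell_1$ norm at most $B_m$. We write

$$P=p_1\cdots p_L,\qquad \Lambda=B_1\cdots B_{L+1}.$$

We also require every entry of the vector of path norms $|W_{L+1}|\cdots|W_1|\mathbf 1$ to be at most $\Pi$, where $0<\Pi\le\Lambda$. The choice $\Pi=\Lambda$ imposes no restriction.

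As in Eqn. 1, $\mathcal F$ is the class of averaged scores $x\mapsto\mathbf E_M[o_c]$. On a sample $x_1,\dots,x_\ell$ we identify a function with its vector of values. With independent uniform signs $\sigma_i$, put

$$\hat R_\ell(\mathcal F)=\frac2\ell\,\mathbf E_\sigma\sup_{f\in\mathcal F}|\langle\sigma,f\rangle|,\qquad \rho=\sup_{g\in\mathcal G}\frac{\|g\|_2}{\sqrt\ell}.$$

We assume $0<\rho<\infty$.

## 4. Model Generalization Bound

Let $t=2+\frac1L\ln\frac{\Lambda}{P\Pi}$. Our main bound (Theorem 1) is

$$\hat R_\ell(\mathcal F)\le P\Pi\left(\hat R_\ell(\mathcal G)+28\rho\sqrt{\frac{L\ln t}{\ell}}\right)\le22\,P\Pi\sqrt{L\ln t}\;\hat R_\ell(\mathcal G).\tag{2}$$

For positively homogeneous activations, such as *relu*, we may take $t=2$. The coefficient of $\hat R_\ell(\mathcal G)$ in the middle expression is exact. Indeed, for any nonnegative class $\mathcal G$, a chain of *relu* units shows that $P\Pi\,\mathcal G\subseteq\mathcal F$.

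**Optimality.** Let all $p_m=p$. Let $\kappa(p,L)$ be the smallest number such that $\hat R_\ell(\mathcal F)\le\kappa(p,L)\Lambda\hat R_\ell(\mathcal G)$ for every sample and every model of Section 3. For all $0<p\le1$ and $L\ge1$, Theorem 2 gives

$$\frac18\le\frac{\kappa(p,L)}{p^L\sqrt{L\ln(2+\ln(1/p))}}\le22.\tag{3}$$

In particular, no bound of this form is exactly linear in $p$, even for one layer.

**One layer.** Linearity does hold for every row norm $\ell_q$ with $1<q\le\infty$. Let $L=1$, let the rows of $W_1$ have $\ell_q$ norm at most $B_1$, and drop the path constraint. Let $g_j$ range over its own class $\mathcal G_j$. Put $Z_j=\sup_{g\in\mathcal G_j}|\langle\sigma,g\rangle|$ and $1/q+1/q'=1$. Theorem 3 gives

$$\hat R_\ell(\mathcal F)\le\frac{4pB_1B_2}{\ell}\Bigl(\sum_{j=1}^n\mathbf E Z_j^{q'}\Bigr)^{1/q'}.\tag{4}$$

The hypotheses of Eqn. 1 are covered by $q=\infty$, $B_1=B_h$ and $B_2=dB_s$. They yield

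$$\hat R_\ell(\mathcal F)\le2pndB_sB_h\,\hat R_\ell(\mathcal G),$$

which is Eqn. 1 divided by $\sqrt{kd}$. With *relu* units, nonnegative features and all weights maximal, the network computes $pndB_sB_h\,g$. At most the factor 2 can therefore be removed.

**Euclidean constraints.** Let $r^0=x$ and $\frac1\ell\sum_i\|x_i\|_2^2\le B_x^2$, and drop the path constraint. Consider two cases.

- (a) The rows of $W_1$ have $\ell_2$ norm at most $B_1$, and the later layers are as in Section 3. Put $t=2+\frac1L\ln\frac1P$.
- (b) Each $W_m$ has Frobenius norm at most $B_m$, and the hidden widths are at most $d$. Put $t=2+\frac1L\ln\frac1P+\frac12\ln d$.

In both cases Theorem 4 gives

$$\hat R_\ell(\mathcal F)\le\frac{P\Lambda B_x}{\sqrt\ell}\left(6\sqrt{\ln(1/p_1)}+66\sqrt{L\ln t}\right).\tag{5}$$

Again $t=2$ is allowed for positively homogeneous activations. Case (a), with $a_L$ the identity, contains the architecture of Gao and Zhou. Their bound has order $\sqrt P\Lambda B_x/\sqrt\ell$, so for the mixture the improvement is exponential in the depth at every fixed $p<1$. A *relu* chain on the constant input $B_x$ shows that the prefactor in Eqn. 5 is necessary.

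**Softmax inside the mixture.** Training averages the loss over masks, and prediction averages the softmax probabilities. Let $\Psi_i:\mathbb R^k\to\mathbb R$ be $\sqrt2$-Lipschitz in the Euclidean norm, with $\Psi_i(0)=0$. Both $A_{y_i}-\ln k$ and a softmax coordinate minus $1/k$ qualify. The class $\mathcal F_\Psi$ of vectors $(\mathbf E_M\Psi_i(o(x_i)))_{i\le\ell}$ satisfies, with $t=2+\frac1L\ln\frac\Lambda{P\Pi}$,

$$\hat R_\ell(\mathcal F_\Psi)\le2kP\Pi\left(\hat R_\ell(\mathcal G)+28\rho\sqrt{\frac{L\ln t+\ln k}{\ell}}\right).\tag{6}$$

Suppose that the sample is i.i.d. and the averaged loss takes values in $[0,b]$. By the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3), with probability at least $1-\delta$ the expected loss of every model exceeds its empirical loss by at most the right side of Eqn. 6 plus $3b\sqrt{\ln(2/\delta)/(2\ell)}$.

## 5. Discussion

We have found the worst-case ratio between the complexity of a DropConnect mixture and that of its features, at every depth and keep probability. The proof of Theorem 1 uses only the means of the mask entries and independence between layers, so it also covers Dropout.

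The factor $P$ is the same as that obtained by shrinking each $W_m$ to $p_mW_m$. With odd activations, the shrunken deterministic network has complexity at most $P\Lambda\hat R_\ell(\mathcal G)$, by contraction at each layer. Theorem 2 shows that the mixture can exceed this value by an unbounded factor.

Our lower bounds use irregular activations and very large samples. They do not show that the correction is needed for *relu* or *tanh*. We also do not know whether the term $\sqrt{\ln(1/p_1)}$ in Eqn. 5 is needed for $L\ge2$. In case (a) with $L=1$, Eqn. 4 removes it.

## 6. Appendix

### 6.1. Preliminaries

Write $\Delta=\rho\sqrt\ell$ and $Z=\sup_{g\in\mathcal G}|\langle\sigma,g\rangle|$. Besides Hoeffding's inequality, we use two standard facts.

- Khintchine's inequality: $\mathbf E|\langle\sigma,z\rangle|\ge\|z\|_2/\sqrt2$ for every vector $z$ (Szarek, 1976).
- A convex $\Delta$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $u>0$ with probability at most $e^{-u^2/(8\Delta^2)}$ (Boucheron et al., 2013, Theorem 6.10, rescaled).

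The next lemma is the contraction principle (Ledoux and Talagrand, 1991; Maurer, 2016) with an additive offset. We include Maurer's argument to show that the offset is unaffected.

**Lemma 1 (Contraction).** *Let $\omega,\psi_i:U\to\mathbb R$ and $\varphi_i:U\to\mathbb R^k$ be bounded, with $|\psi_i(u)-\psi_i(u')|\le\|\varphi_i(u)-\varphi_i(u')\|_2$. Let the $\epsilon_i$ be independent and uniform on $\{\pm1\}^k$. Then*

$$\mathbf E\sup_u\Bigl[\sum_i\sigma_i\psi_i(u)+\omega(u)\Bigr]\le\mathbf E\sup_u\Bigl[c\sum_i\langle\epsilon_i,\varphi_i(u)\rangle+\omega(u)\Bigr]$$

*with $c=\sqrt2$. If $k=1$, we may take $c=1$.*

*Proof.* We replace one index at a time, conditioning on the others and absorbing them into $\omega$. For one index the left side is

$$\tfrac12\sup_{u,u'}\bigl[\psi(u)-\psi(u')+\omega(u)+\omega(u')\bigr].$$

Since $\|z\|_2\le c\,\mathbf E|\langle\epsilon,z\rangle|$, this is at most

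$$\tfrac12\mathbf E\sup_{u,u'}\bigl[c|\langle\epsilon,\varphi(u)-\varphi(u')\rangle|+\omega(u)+\omega(u')\bigr].$$

Symmetry in $u,u'$ removes the absolute value. The supremum then splits into two terms with the same distribution. □

Fix $\eta>0$ and $0<\gamma\le1/2$.

**Definition 1 (Weighted Class).** *A weighted class is a set $\mathcal H$ of pairs $(h,\pi)\in\mathbb R^\ell\times[0,1]$ with $\|h\|_2\le\Delta\pi$ that contains $(0,0)$. Its excess is*

$$T_{\mathcal H}(\tau,\lambda)=\sup\{|\langle\sigma,h\rangle|-\lambda\pi:\ (h,\pi)\in\mathcal H,\ \pi\le\tau\}\ge0.$$

*The class is $C$-controlled if, for all $\tau>0$ and all real $\lambda$,*

$$\mathbf E\,T_{\mathcal H}(\tau,\lambda)\le C\tau^{1-\gamma}e^{-\eta\lambda}/\eta.$$

The weight $\pi$ will be the path norm of a unit after masking. Each layer will multiply $C$ by a fixed amount, and only $\ln C$ will enter the bound. This way of paying for depth is due to Golowich et al. (2018). Offsets were used for Dropout, in a different way, by Mou et al. (2018). The factor $\tau^{1-\gamma}$ keeps track of the scales.

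**Definition 2 (Layer Operations).** *With all pairs on the right taken from $\mathcal H$, and all sums finite, let*

$$a\mathcal H=\{(a(h),\pi)\},$$

$$\operatorname{lin}\mathcal H=\Bigl\{\Bigl(\sum_uw_uh_u,\sum_u|w_u|\pi_u\Bigr):\|w\|_1\le1\Bigr\},$$

$$\Psi\mathcal H=\Bigl\{\Bigl(\tfrac1{2k}\bigl(\Psi_i(h_{1,i},\dots,h_{k,i})\bigr)_{i\le\ell},\ \tfrac1k\sum_{c=1}^k\pi_c\Bigr)\Bigr\}.$$

These are again weighted classes.

### 6.2. Bound Derivation

**Lemma 2 (Feature Bound).** *The class $\mathcal H_0=\{(\alpha g,|\alpha|):g\in\mathcal G,\ |\alpha|\le1\}$ is $C_0$-controlled, where $C_0=\exp(\eta\mathbf EZ+2\eta^2\Delta^2)$.*

*Proof.* We have $-v^2/(8\Delta^2)\le-\eta v+2\eta^2\Delta^2$. Concentration therefore gives $\Pr(Z>u)\le C_0e^{-\eta u}$ for $u>\mathbf EZ$. For other $u$ the right side is at least one. Integrating gives $\mathbf E(Z-\lambda)_+\le C_0e^{-\eta\lambda}/\eta$. Finally, the excess is at most $\min(\tau,1)(Z-\lambda)_+$, and $\min(\tau,1)\le\tau^{1-\gamma}$. □

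**Lemma 3 (Activation Bound).** *If $\mathcal H$ is $C$-controlled, then $a\mathcal H$ is $2C$-controlled and $\Psi\mathcal H$ is $2kC$-controlled.*

*Proof.* The excess is at most the sum of the two nonnegative suprema obtained by replacing the absolute value with a fixed sign. For $a\mathcal H$, Lemma 1 with offset $-\lambda\pi$ bounds the expectation of each by $\mathbf ET_{\mathcal H}(\tau,\lambda)$. For $\Psi\mathcal H$, it bounds each by

$$\mathbf E\sup\frac1k\sum_c\bigl[\langle\sigma^c,h_c\rangle-\lambda\pi_c\bigr],$$

where the $\sigma^c$ are independent copies of $\sigma$ and $\sum_c\pi_c\le k\tau$. This is at most $\mathbf ET_{\mathcal H}(k\tau,\lambda)\le kC\tau^{1-\gamma}e^{-\eta\lambda}/\eta$. □

**Lemma 4 (Linear Layer Bound).** *If $\mathcal H$ is $C$-controlled, then $\operatorname{lin}\mathcal H$ is $(8eC/\gamma)$-controlled.*

*Proof.* For $j\ge0$, let band $j$ consist of the pairs in $\mathcal H$ with $2^{-j-1}<\pi\le2^{-j}$. Let $D_j$ be the supremum of $|\langle\sigma,h\rangle|/\pi$ over this band, or $-\infty$ if it is empty.

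If $D_j>u$, then $T_{\mathcal H}(2^{-j},u-1/\eta)>2^{-j-1}/\eta$. Markov's inequality gives $\Pr(D_j>u)\le2eC2^{\gamma j}e^{-\eta u}$ for every real $u$. Hence

$$\mathbf E(D_j-\lambda)_+\le2eC2^{\gamma j}e^{-\eta\lambda}/\eta.\tag{7}$$

Take an element of $\operatorname{lin}\mathcal H$ of weight at most $\tau$. Terms with $\pi_u=0$ vanish. The sum of $|w_u|\pi_u$ over band $j$ is at most $\tau$, and it is at most $2^{-j}$ because $\|w\|_1\le1$. Thus

$$T_{\operatorname{lin}\mathcal H}(\tau,\lambda)\le\sum_{j\ge0}\min(\tau,2^{-j})(D_j-\lambda)_+.\tag{8}$$

Split $\sum_j\min(\tau,2^{-j})2^{\gamma j}$ according to whether $2^{-j}\ge\tau$. Each part is geometric, with largest term at most $\tau^{1-\gamma}$. The terms decay from the largest by the ratios $2^{-\gamma}$ and $2^{-(1-\gamma)}\le2^{-\gamma}$, respectively. Since $1-2^{-\gamma}\ge\gamma/2$, the total is at most $4\tau^{1-\gamma}/\gamma$. Equations (7) and (8) complete the proof. □

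**Lemma 5 (Mixture Bound).** *Let $\mathcal H_m=a_m\operatorname{lin}\mathcal H_{m-1}$. Let either $\mathcal K=\operatorname{lin}\operatorname{lin}\mathcal H_L$ and $k'=1$, or $\mathcal K=\operatorname{lin}\Psi\operatorname{lin}\mathcal H_L$ and $k'=k$. For $0<\mu\le1$ and $t=2+\frac1L\ln\frac1\mu$,*

$$\hat R_\ell\bigl(\{h:(h,\pi)\in\mathcal K,\ \pi\le\mu\}\bigr)\le\mu\left(\hat R_\ell(\mathcal G)+28\rho\sqrt{\frac{L\ln t+\ln k'}\ell}\right).$$

*In the first case we may take $t=2$ if the activations are positively homogeneous.*

*Proof.* Choose $\gamma=1/t$. By Lemmas 2–4, $\mathcal K$ is $C$-controlled with $C=k'(16et)^{L+2}C_0$. For $\lambda=\eta^{-1}\ln(C\mu^{-\gamma})\ge0$,

$$\mathbf E\sup_{\pi\le\mu}|\langle\sigma,h\rangle|\le\lambda\mu+\mathbf ET_{\mathcal K}(\mu,\lambda)\le\mu\Bigl(\mathbf EZ+2\eta\Delta^2+\frac\Gamma\eta\Bigr),$$

where

$$\Gamma=1+\ln k'+(L+2)\ln(16et)+\frac{\ln(1/\mu)}t.$$

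The last term is at most $L$, and $L+2\le3L$. Since $t\ge2$,

$$\Gamma\le\ln k'+L(13.4+3\ln t)\le\ln k'+23L\ln t.$$

Optimizing $\eta$ gives $\mu(\mathbf EZ+\Delta\sqrt{8\Gamma})$. Multiply by $2/\ell$ and use $2\sqrt{184}<28$.

For the last claim, consider the property that $(h,\pi)\in\mathcal H$ with $\pi>0$ implies $(h/\pi,1)\in\mathcal H$. It holds for $\mathcal H_0$, and positively homogeneous activations preserve it. So does $\operatorname{lin}$, using the coefficients $w_u\pi_u/\pi$ on the vectors $h_u/\pi_u$. The supremum over $\pi\le\mu$ is then at most $\mu$ times the supremum over $\pi\le1$, for which $t=2$. □

**Theorem 1 (Deep DropConnect Complexity).** *Every model of Section 3 satisfies Eqn. 2 and Eqn. 6.*

*Proof.* Put $\Lambda_m=B_1\cdots B_m$. Replace $W_m$ by $W_m/B_m$ and $a_m(z)$ by $a_m(\Lambda_mz)/\Lambda_m$. The new activations are admissible, all rows have $\ell_1$ norm at most one, and the scores are divided by $\Lambda$. Likewise replace $\Psi_i(z)$ by $\Psi_i(\Lambda z)/\Lambda$.

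Fix the weights, the features and the masks. By induction, each unit of layer $m$, paired with the corresponding entry of

$$|M_m\star W_m|\cdots|M_1\star W_1|\mathbf 1,$$

lies in $\mathcal H_m$. Each score, paired with its masked path norm, therefore lies in $\operatorname{lin}\mathcal H_L$.

Averaging over the finitely many masks is one more application of $\operatorname{lin}$, and the weight of the result is the expected masked path norm. By independence between layers this is $P$ times the unmasked path norm, so it is at most $\mu=P\Pi/\Lambda$. Lemma 5 gives the first inequality of Eqn. 2. Applying $\Psi$ before averaging gives the same bound on the weight, and undoing the division by $2k$ yields Eqn. 6.

Khintchine's inequality gives $\rho/\sqrt\ell\le\hat R_\ell(\mathcal G)/\sqrt2$. The second inequality of Eqn. 2 follows because $1/\sqrt{\ln2}+28/\sqrt2<22$. □

### 6.3. Lower Bound Derivation

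**Theorem 2 (Optimal Constant).** *Eqn. 3 holds for all $0<p\le1$ and $L\ge1$. For $p\le2^{-12}$, the lower bound holds with one odd nondecreasing activation shared by all layers.*

*Proof.* The upper bound is Theorem 1. For the lower bound take all $B_m=1$, $\Pi=1$ and $k=1$, and write $t=2+\ln(1/p)$.

We use a single feature, $\mathcal G=\{g\}$. The sample consists of $J$ blocks. Block $\nu$ has $s_\nu^{-2}$ points, and $g=s_\nu$ on it. Let $\xi_\nu$ be $s_\nu$ times the sum of the signs in block $\nu$. Each $\xi_\nu$ is symmetric, and

$$\mathbf E|\xi_\nu|\ge1/\sqrt2,\qquad\mathbf E|\langle\sigma,g\rangle|\le\sqrt J.\tag{9}$$

**Case 1: $p\le2^{-12}$.** Let $b\ge1$ be the largest integer such that $K=2^b$ satisfies $16^Kp\le1/16$. Each layer will store $b$ bits by choosing one of $K$ scales.

Put $H=LK$ and $J=Lb$. Index the blocks by pairs $(u,j)$ with $1\le u\le L$ and $1\le j\le b$, numbered $\nu=(u-1)b+j$. Let $s_\nu=16^{-\nu H}$.

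*The activation.* For each block $\nu=(u,j)$ and each $\chi\in\{1,\dots,K\}$, mark the integer $\nu H+(u-1)K+\chi$ if the $j$th binary digit of $\chi-1$ is 0. The marks from block $\nu$ lie in $(\nu H,(\nu+1)H]$.

Let $a$ be the odd continuous function whose slope on the positive axis is 0 on $(16^{-i-1},16^{-i})$ for marked $i$, and 1 elsewhere. Then $0\le a(z)\le z$ for $z\ge0$. For $0\le z\le16^{-i}$ we have:

- (i) if $i$ is marked, then $a(z)\le16^{-i-1}$;
- (ii) if none of $i,\dots,i+v-1$ is marked, then $a(z)\ge z-16^{-i-v}$.

*The networks.* Given $\chi_1,\dots,\chi_L\in\{1,\dots,K\}$, put $e_0=0$ and $e_m=(m-1)K+\chi_m$. Build a tree with its root in layer $L$, in which each unit of layer $m$ has $16^{e_m-e_{m-1}}$ children, joined to it with weight $16^{e_{m-1}-e_m}$. Every leaf computes $g$, and the output weight is 1. After padding with zero weights, all these trees fit in one architecture of width $16^H$.

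*The masks.* Let $N$ count the leaves whose whole path to the root survives. Then $\mathbf EN=16^{e_L}p^L$. For a given leaf, fewer than $16^{e_m}\le16^{mK}$ other paths first join its path in layer $m$. Each of them has $m$ edges of its own. Therefore

$$\mathbf E[N\mathbf 1_{N\ge2}]\le\mathbf E[N(N-1)]\le\mathbf EN\sum_{m\ge1}(16^Kp)^m\le\frac{\mathbf EN}{15}.\tag{10}$$

In particular, $\frac{14}{15}\mathbf EN\le\Pr(N=1)\le\mathbf EN$.

*The output.* Fix a block $\nu=(u,j)$. On it, $0\le o\le N16^{-e_L}s_\nu$ for every mask.

Suppose $N=1$. All inputs that enter the surviving path from the side are then zero. Put $i_m=\nu H+e_m$, and write the value on the path in layer $m$ as $y_m16^{-i_m}$. Then

$$y_0=1,\qquad y_m=16^{i_m}a(y_{m-1}16^{-i_m}),\qquad o=y_L16^{-e_L}s_\nu.$$

The $y_m$ are nonnegative and nonincreasing.

If the $j$th digit of $\chi_u-1$ is 0, then $i_u$ is marked, and (i) gives $y_L\le1/16$.

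If the digit is 1, consider the distance from $i_m$ to the first mark at or above it. This distance is at least $u-m$ for $m<u$, at least 1 for $m=u$, and at least $L-m+1$ for $m>u$. By (ii),

$$1-y_L\le\tfrac1{15}+\tfrac1{16}+\tfrac1{15}<\tfrac15.$$

Combining these estimates with Equation (10), the mixture $f=\mathbf E_M[o]$ satisfies, on block $\nu$,

$$\frac f{p^Ls_\nu}\ge\frac45\cdot\frac{14}{15}>0.74\quad\text{(digit 1)},\qquad 0\le\frac f{p^Ls_\nu}\le\frac1{16}+\frac1{15}<0.13\quad\text{(digit 0)}.$$

*The correlation.* The $Lb$ digits can be chosen freely. Set the digit of block $\nu$ to 1 exactly when $\xi_\nu>0$. Then

$$\mathbf E\sup_f\langle\sigma,f\rangle\ge p^L\sum_\nu\mathbf E\bigl[0.74(\xi_\nu)_+-0.13(\xi_\nu)_-\bigr]\ge0.21\,p^LLb.$$

Equation (9) gives $\kappa(p,L)\ge0.21\,p^L\sqrt{Lb}$. By maximality of $b$,

$$t<2+(2^{b+1}+1)\ln16\le8\cdot2^b\le16^b.$$

Hence $\sqrt b\ge0.6\sqrt{\ln t}$, and $0.21\cdot0.6>1/8$.

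**Case 2: $p>2^{-12}$.** Here $\ln t<2.4$, so one bit per layer suffices. Put $J=L$, $\delta=1/(4L)$, $s_\nu=\delta^\nu$ and $c=1-2\delta$. Define $a_m(0)=0$ and

$$a_m(\pm c^{m-1}s_\nu)=\pm c^ms_\nu\quad(\nu\ne m),\qquad a_m(\pm c^{m-1}s_m)=c^ms_m.$$

Interpolate linearly, and extend by constants. All slopes are at most $c(1+\delta)/(1-\delta)\le1$ in absolute value.

Take a chain of width one with weights $w_1,\dots,w_{L+1}\in\{\pm1\}$. On block $\nu$ its mixture equals

$$p^Lc^Ls_\nu\,w_{\nu+1}\cdots w_{L+1}.$$

Every sign pattern on the blocks occurs, and $c^L\ge1/2$. By Equation (9),

$$\kappa(p,L)\ge\frac{p^L\sqrt L}{2\sqrt2}\ge\frac18p^L\sqrt{L\ln t}.\qquad\square$$

### 6.4. Other Norms

**Theorem 3 (One-Layer Complexity).** *Under the one-layer hypotheses of Section 4, Eqn. 4 holds.*

*Proof.* Let $\beta$ be one row of the mask, and put

$$V_\pm=\sup_{\|w\|_q\le B_1,\ g_j\in\mathcal G_j}\pm\Bigl\langle\sigma,\mathbf E_\beta\,a\Bigl(\sum_j\beta_jw_jg_j\Bigr)\Bigr\rangle\ge0.$$

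All rows of the mask have the same law, so $|\langle\sigma,f\rangle|\le B_2(V_++V_-)$ for every $f\in\mathcal F$. It suffices to prove $\mathbf EV_\pm\le pB_1S$, where $S=(\sum_j\mathbf EZ_j^{q'})^{1/q'}$. We may assume $0<S<\infty$.

Let $q<\infty$ and $\lambda>0$. Inside the mask expectation, subtract and add $\frac\lambda q\sum_j\beta_j|w_j|^q$. The added term has mean at most $\lambda pB_1^q/q$. For the rest, move $\mathbf E_\beta$ outside the supremum and apply Lemma 1:

$$\mathbf EV_\pm\le\frac{\lambda pB_1^q}q+\mathbf E_{\beta,\sigma}\sum_j\beta_j\sup_{v\ge0}\Bigl(vZ_j-\frac{\lambda v^q}q\Bigr)=p\Bigl(\frac{\lambda B_1^q}q+\frac{\lambda^{1-q'}S^{q'}}{q'}\Bigr).$$

The choice $\lambda=SB_1^{1-q}$ gives $pB_1S$. For $q=\infty$, the same steps without an offset give $B_1\mathbf E\sum_j\beta_jZ_j=pB_1S$. □

**Theorem 4 (Euclidean Complexity).** *In cases (a) and (b) of Section 4, Eqn. 5 holds.*

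*Proof.* Write $p=p_1$, $s_j=(\sum_ix_{ij}^2)^{1/2}$ and $S=\|s\|_2\le B_x\sqrt\ell$. We may assume $S>0$. Define

$$\|w\|_*=\frac12\Bigl(\sqrt p\,\|w\|_2+\frac1S\sum_j|w_j|s_j\Bigr),\qquad\mathcal G=\{x\mapsto\langle w,x\rangle:\|w\|_*\le1\}.$$

For a mask row $\beta$, the Cauchy–Schwarz and Jensen inequalities give

$$\|\beta\star w\|_*\le\|w\|_2,\qquad\mathbf E\|\beta\star w\|_*\le p\|w\|_2.\tag{11}$$

We first estimate $\mathcal G$. Its members have Euclidean norm at most $\sum_j|w_j|s_j\le2S$ on the sample, so $\rho\le2B_x$. Put $\xi_j=\sum_i\sigma_ix_{ij}$ and $\theta=\sqrt{2\ln(1/p)}$. By Hoeffding's inequality,

$$\mathbf E(|\xi_j|-\theta s_j)_+^2\le s_j^2\int_0^\infty4v\,e^{-(\theta+v)^2/2}\,dv\le4ps_j^2.$$

For $\|w\|_*\le1$ we have

$$|\langle w,\xi\rangle|\le2\theta S+\frac2{\sqrt p}\Bigl(\sum_j(|\xi_j|-\theta s_j)_+^2\Bigr)^{1/2}.$$

It follows that $\hat R_\ell(\mathcal G)\le(4\theta+8)B_x/\sqrt\ell$.

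In case (a), normalize as in Theorem 1. By Equation (11), a first-layer preactivation $\langle\beta\star w,x\rangle$ lies in $\mathcal H_0\subseteq\operatorname{lin}\mathcal H_0$ with weight $\|\beta\star w\|_*$. Propagating these weights as before, an averaged score has weight at most $\mu=P$.

In case (b), divide $W_1$ by $B_1$ and each later $W_m$ by $\sqrt dB_m$, and rescale the activations accordingly. The later matrices now have row $\ell_1$ norms at most one, and the scores are divided by $\Lambda d^{L/2}$. By Equation (11), the vector of expected first-layer weights $\pi$ has Euclidean norm at most $p$. Each later $|W_m|$ has operator norm at most its Frobenius norm, hence at most $d^{-1/2}$. An averaged score therefore has weight at most $\mu=Pd^{-L/2}$.

In both cases Lemma 5 gives

$$\hat R_\ell(\mathcal F)\le\frac{P\Lambda B_x}{\sqrt\ell}\bigl(4\theta+8+56\sqrt{L\ln t}\bigr).$$

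Eqn. 5 follows from $4\sqrt2<6$ and $8<10\sqrt{\ln2}$. □
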